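\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CT}{\mathsf{H}}
\newcommand{\bE}{\mathrm{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Tht}{\mathbf{\Theta}}
\newcommand{\uh}{\hat{u}}
\newcommand{\zh}{\hat{z}}
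\newcommand{\thh}{\hat{\theta}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\asto}{\overset{a.s.}{\longrightarrow}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{A short proof of the asymptotic performance of PCA\\ for high-dimensional heteroscedastic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Principal Component Analysis (PCA) estimates a low-dimensional subspace from noisy samples, and these samples are often of unequal quality.
Hong, Balzano and Fessler determined how well PCA recovers the subspace, its amplitudes and its coefficients in high dimensions when the noise variance changes from sample to sample.
Their proof builds on the limiting spectral law of the noise, the convergence of its largest singular value and a general theory of low-rank perturbations.
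This paper gives a short proof of their theorem that assumes no result from random matrix theory.
A Gaussian comparison followed by the Cauchy--Schwarz inequality gives the sharp bound on the norm of the noise.
The rest of the argument then stays on the real line, and the recovery formulas come directly from one small matrix with a diagonal limit.
The proof covers real and complex data, every sample-to-dimension ratio, non-Gaussian coefficients, repeated amplitudes and amplitudes at or below the threshold.
A few more lines establish the phase transition that was conjectured alongside the theorem.
\end{abstract}
\end{frontmatter}

\section{Introduction} \label{sct:intro}

Principal Component Analysis (PCA) summarizes a dataset by the few directions along which it varies most.
For a data matrix $\mY=(y_1,\dots,y_n)\in\bC^{d\times n}$, the PCA amplitudes $\thh_1\geq\thh_2\geq\cdots$ are the singular values of $\mY/\sqrt n$, and the principal components $\uh_1,\uh_2,\dots$ are corresponding unit left singular vectors.
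The score vectors are $\zh^{(i)}=\mY^\CT\uh_i/\thh_i$, so that $\zh^{(i)}/\sqrt n$ is the matching unit right singular vector.
This paper concerns how close these quantities are to the truth when the samples are noisy observations of points in a $k$-dimensional subspace.

\subsection{High-dimensional, heteroscedastic data}

Data are high-dimensional when $d$ is comparable to $n$, and heteroscedastic when some samples are noisier than others.
Both happen, for example, when many variables are recorded by instruments of differing precision.
Theorem~1 of Hong, Balzano and Fessler~\cite{hong2018} gives the almost sure limits of PCA in this setting in terms of rational functions $A$ and $B_1,\dots,B_k$.
It is the basis for their finding that, among noise profiles with a given average variance, the homoscedastic one is best for PCA.

\subsection{Contributions of this paper}

We give a short, self-contained proof of that theorem.
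Its hypotheses force the noise to be Gaussian, so a rotation splits the data into $k$ rows carrying the signal and $d-k$ independent rows of pure noise.
Three observations then do the work.
\begin{itemize}
\item[a)] A Gaussian comparison and a weighted Cauchy--Schwarz inequality give the sharp upper bound on the norm of the noise rows, before anything is known about their spectrum.
\item[b)] Above this bound, resolvents are positive definite and bounded. Their diagonals follow from a scalar equation on the real line, and monotonicity selects the right solution.
\item[c)] Eliminating the noise rows leaves a $k\times k$ Hermitian matrix that converges to $x\diag\{B_1(x),\dots,B_k(x)\}$. Its signs locate the PCA amplitudes, its kernel gives the directions of the components, and its derivative gives their recovery.
\end{itemize}
The imported tools are textbook results in probability, stated in Remark~\ref{rm:gauss} and at the start of Section~\ref{sct:proof}.

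\subsection{Relationship to previous works}

The proof in~\cite{hong2018}, which extends the rank-one analysis in~\cite{hong2016}, has four outside inputs.
Two are the limiting spectral law of the noise and the convergence of its largest singular value to the edge of that law~\cite[Theorem~4.3 and Corollary~6.6]{bai2010}.
The third is the perturbation theory of Benaych-Georges and Nadakuditi~\cite{benaych2012}, whose proof must be revisited to allow different models for the left and right vectors and to obtain the mixed limit~\eqref{eq:mix}.
The fourth is a description of spectral edges by multiple roots of a polynomial.
These inputs yield integral transforms, which five further steps reduce to $A$ and $B_i$.
The present proof uses none of the four, and it meets $A$ and $B_i$ directly.
The saving is possible because those inputs were built for much more general noise than the theorem allows.

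The extension to weighted PCA in~\cite{hong2018w} follows the plan of~\cite{hong2018} and leaves the phase transition as a conjecture; see~\cite{hong2023} for the later journal treatment of component recovery.
Ding and Yang~\cite{ding2021} use local laws to obtain much finer results for the related spiked separable model, including delocalization below the threshold.
We therefore offer Theorem~\ref{thm:phase} as a by-product with a short proof and claim no priority for the phenomenon.

The individual techniques used here have a long history.
Splitting off the signal rows and taking a Schur complement is the approach of Paul~\cite{paul2007} to homoscedastic Gaussian data, and Lu and Li~\cite{lu2020} use such a splitting for weighted sample covariance matrices.
These are the closest precedents for our argument; both take the spectral behavior of the noise block from random matrix theory.
The leave-one-out computation in Lemma~\ref{lem:diag} is a real-variable form of a standard one~\cite{silverstein1995}, and the description of edges as critical values of an inverse Stieltjes transform is developed in~\cite{choi1995}.
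Bounding matrix norms by Gaussian comparison goes back to Chevet and Gordon; see~\cite{davidson2001,gordon1985}.
Collins and Yamagishi~\cite{collins2026} recently used it to reach variational formulas for the edges of block GUE matrices.
Our passage from real to complex noise borrows the idea of comparing trace moments from Bandeira and van Handel~\cite{bandeira2016}.
The contribution here is to combine these ideas, through the estimate~\eqref{eq:cs}, into a complete proof.

\subsection{Organization of the paper}

Section~\ref{sct:result} gives the model and the two theorems.
They are proved in Sections~\ref{sct:proof} and~\ref{sct:phase}, and Section~\ref{sct:discussion} comments on the scope of the method.

\section{Main results} \label{sct:result}

\subsection{Model for heteroscedastic data} \label{sct:model}

As in~\cite{hong2018}, the samples are $y_j=\mU\Tht z_j+\eta_j\varepsilon_j$ for $j\in\{1,\dots,n\}$, that is,
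\begin{equation} \label{eq:model}
\mY=\mU\Tht\mZ^\CT+\mE\mH .
\end{equation}
The deterministic ingredients are
\begin{itemize}
\item[] $\mU=(u_1,\dots,u_k)\in\bC^{d\times k}$, with orthonormal columns,
\item[] $\Tht=\diag(\theta_1,\dots,\theta_k)$, with amplitudes $\theta_1\geq\cdots\geq\theta_k>0$,
\item[] $\mH=\diag(\eta_1,\dots,\eta_n)$, in which $n_\ell$ entries equal $\sigma_\ell$ and $n_1+\cdots+n_L=n$.
\end{itemize}
The random ingredients are two independent matrices, each having iid entries of mean zero and variance one:
\begin{itemize}
\item[] $\mZ=(z^{(1)},\dots,z^{(k)})=(z_1,\dots,z_n)^\CT$, whose entries have a fixed law satisfying a log-Sobolev inequality,
\item[] $\mE=(\varepsilon_1,\dots,\varepsilon_n)$, whose columns are unitarily invariant (orthogonally invariant for real data).
\end{itemize}
Limits are taken as $n\to\infty$ with $n/d\to c>0$ and $n_\ell/n\to p_\ell$, while $k$, $L$, $\theta_i$ and $\sigma_\ell$ stay fixed.
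The largest noise variance $\smax^2$ is positive and has a positive limiting proportion.

\begin{remark}[Conventions]
The ordering of the amplitudes and the last condition are implicit in~\cite{hong2018}, whose proof uses a pole at $\smax^2$.
Some such condition is necessary: one sample of variance $\sigma^2$ forces $\liminf\thh_1^2\geq\sigma^2/c$ without affecting the proportions.
\end{remark}

\begin{remark}[What the assumptions imply] \label{rm:gauss}
The noise is necessarily Gaussian, by Maxwell's classical characterization.
Indeed, for $d\geq2$ invariance gives $\varepsilon_{11}$ the law of $(\varepsilon_{11}+\varepsilon_{12})/\sqrt2$.
By iteration it has the law of a normalized sum of $2^m$ independent copies of itself for every $m$, so it is Gaussian by the central limit theorem.
Thus the entries are $\mathcal N(0,1)$ in the real case and, by invariance under phases, $\mathcal{CN}(0,1)$ in the complex case.
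From the log-Sobolev inequality we use only that it implies sub-Gaussian tails~\cite[Lemma~2.3.3]{anderson2010}, and hence a finite twelfth moment.
\end{remark}

\subsection{Expressions for asymptotic recovery}

For $x>\smax^2$, let
\begin{equation} \label{eq:ABF}
A(x)=1-c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^4}{(x-\sigma_\ell^2)^2},\quad
B_i(x)=1-c\theta_i^2\sum_{\ell=1}^L\frac{p_\ell}{x-\sigma_\ell^2},\quad
F(x)=x\left(1+c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^2}{x-\sigma_\ell^2}\right).
\end{equation}
On this interval $A$ and $B_i$ increase strictly from $-\infty$ to $1$.
They therefore have unique roots $\alpha$ and $\beta_i$ in it, which are their largest real roots, and $\beta_1\geq\cdots\geq\beta_k$.
We write $\langle v,w\rangle=w^\CT v$, and $|\langle v,\mathcal V\rangle|$ for the norm of the projection of $v$ onto a subspace $\mathcal V$.

\begin{theorem}[Recovery of individual components; Theorem~1 of~\cite{hong2018}] \label{thm:main}
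For each $i\in\{1,\dots,k\}$,
\begin{equation} \label{eq:amp}
\thh_i^2\asto \frac1c\,F\{\max(\alpha,\beta_i)\}.
\end{equation}
If $A(\beta_i)>0$, then also
\begin{gather}
|\langle\uh_i,\Span\{u_j:\theta_j=\theta_i\}\rangle|^2\asto\frac{A(\beta_i)}{\beta_iB_i'(\beta_i)},\qquad
|\langle\uh_i,\Span\{u_j:\theta_j\neq\theta_i\}\rangle|^2\asto0, \label{eq:left}\\
\begin{aligned}
\left|\left\langle\frac{\zh^{(i)}}{\sqrt n},\Span\{z^{(j)}:\theta_j=\theta_i\}\right\rangle\right|^2
&\asto\frac{A(\beta_i)}{c\{\beta_i+(1-c)\theta_i^2\}B_i'(\beta_i)},\\
\left|\left\langle\frac{\zh^{(i)}}{\sqrt n},\Span\{z^{(j)}:\theta_j\neq\theta_i\}\right\rangle\right|^2&\asto0,
\end{aligned} \label{eq:right}\\
\sum_{j:\theta_j=\theta_i}\langle\uh_i,u_j\rangle
\left\langle\frac{\zh^{(i)}}{\sqrt n},\frac{z^{(j)}}{\|z^{(j)}\|}\right\rangle^*
\asto\frac{A(\beta_i)}{\sqrt{c\beta_i\{\beta_i+(1-c)\theta_i^2\}}\,B_i'(\beta_i)}. \label{eq:mix}
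\end{gather}
\end{theorem}

The complementary case is Conjecture~1 of~\cite{hong2018}.

\begin{theorem}[Phase transition] \label{thm:phase}
If $A(\beta_i)\leq0$, then
\begin{equation*}
|\langle\uh_i,\Span\{u_1,\dots,u_k\}\rangle|^2\asto0,\qquad
\left|\left\langle\frac{\zh^{(i)}}{\sqrt n},\Span\{z^{(1)},\dots,z^{(k)}\}\right\rangle\right|^2\asto0.
\end{equation*}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}} \label{sct:proof}

Section~\ref{sct:split} splits the data, Sections~\ref{sct:norm} and~\ref{sct:diag} analyze the noise rows, and Sections~\ref{sct:count} and~\ref{sct:vectors} read off the limits.
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|X\|_{(q)}=(\bE|X|^q)^{1/q}$, and ``eventually'' means for all large $n$.
We use three standard inequalities.
\begin{itemize}
\item[] \emph{Sudakov--Fernique}~\cite[Theorem~7.2.11]{vershynin2018}. If centered real Gaussian processes with continuous paths on a compact set satisfy $\bE(X_s-X_t)^2\leq\bE(\tilde X_s-\tilde X_t)^2$ for all $s,t$, then $\bE\sup X\leq\bE\sup\tilde X$.
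\item[] \emph{Gaussian concentration}~\cite[Theorem~5.2.2 and Proposition~2.5.2]{vershynin2018}. If $X$ is a $\tau$-Lipschitz function of a real standard Gaussian vector, then $\|X-\bE X\|_{(q)}\leq C\tau\sqrt q$ for $q\geq1$, with $C$ absolute.
\item[] \emph{Burkholder}~\cite{burkholder1973}, combined with Minkowski's inequality. Martingale differences $X_j$ satisfy $\|\sum_jX_j\|_{(6)}^2\leq C\sum_j\|X_j\|_{(6)}^2$, with $C$ absolute.
\end{itemize}

\subsection{Separate the signal rows from the noise rows} \label{sct:split}

Complete $\mU$ to a unitary matrix $(\mU,\mU_\perp)$, real for real data, and write
\begin{equation*}
\frac1{\sqrt d}\,(\mU,\mU_\perp)^\CT\mY=\begin{pmatrix}\mS\\ \mW\end{pmatrix},\qquad
\mS=\frac{\Tht\mZ^\CT+\mU^\CT\mE\mH}{\sqrt d},\qquad
\mW=\frac{\mG\mH}{\sqrt d}.
\end{equation*}
By Remark~\ref{rm:gauss}, $\mG=\mU_\perp^\CT\mE$ is a $(d-k)\times n$ standard Gaussian matrix independent of $(\mS,\mZ)$.
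The matrix
\begin{equation*}
\mM=\begin{pmatrix}\mS\mS^\CT&\mS\mW^\CT\\ \mW\mS^\CT&\mW\mW^\CT\end{pmatrix}
\end{equation*}
has eigenvalues $\lambda_i=(n/d)\thh_i^2$ and unit eigenvectors $(\mU,\mU_\perp)^\CT\uh_i$.

Differentiating~\eqref{eq:ABF} gives $F'=A$.
Hence $F$ has minimum value $b=F(\alpha)$ and maps $(\alpha,\infty)$ increasingly onto $(b,\infty)$.
From now on, $\lambda>b$ and $x>\alpha$ are always linked by
\begin{equation} \label{eq:link}
\lambda=F(x),\qquad\text{so that}\qquad \mathrm{d}x/\mathrm{d}\lambda=1/A(x).
\end{equation}

\subsection{Bound the norm of the noise rows} \label{sct:norm}

\begin{lemma} \label{lem:norm}
Almost surely, $\limsup\|\mW\|^2\leq b$.
\end{lemma}

\begin{proof}
First let $\mG$ be real.
For unit vectors $u\in\bR^{d-k}$ and $v\in\bR^n$, put $w=\mH v$ and
\begin{equation*}
X_{u,w}=u^\top\mG w,\qquad \tilde X_{u,w}=\|w\|\,g^\top u+h^\top w,
\end{equation*}
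where $g$ and $h$ are independent standard Gaussian vectors.
Expanding the squares gives
\begin{equation*}
\bE(\tilde X_{u,w}-\tilde X_{u',w'})^2-\bE(X_{u,w}-X_{u',w'})^2
=(\|w\|-\|w'\|)^2+2(1-u^\top u')(\|w\|\|w'\|-w^\top w')\geq0,
\end{equation*}
so $\bE\|\mG\mH\|\leq\bE\sup\tilde X$ by Sudakov--Fernique.
Since $\|w\|^2+\sum_j(\alpha-\eta_j^2)v_j^2=\alpha$, the Cauchy--Schwarz inequality gives
\begin{equation} \label{eq:cs}
\tilde X_{u,w}\leq\|g\|\|w\|+\sum_{j=1}^n\eta_jh_jv_j
\leq\sqrt\alpha\left(\|g\|^2+\sum_{j=1}^n\frac{\eta_j^2h_j^2}{\alpha-\eta_j^2}\right)^{1/2}.
\end{equation}
The right side does not depend on $(u,w)$, and its mean square is $d\{F(\alpha)+o(1)\}$.
Thus $\bE\|\mW\|\leq\sqrt b+o(1)$.
Now $\|\mW\|$ is a $(\smax/\sqrt d)$-Lipschitz function of $\mG$, so for $q=\lceil\sqrt d\,\rceil$ Gaussian concentration yields
\begin{equation} \label{eq:moment}
\bE\tr\{(\mW\mW^\CT)^q\}\leq d\,\bE\|\mW\|^{2q}\leq d\{b+o(1)\}^q.
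\end{equation}

The bound on the expected trace also holds for complex $\mG$.
Indeed, the trace is a polynomial with nonnegative coefficients in the entries of $\mG$ and their conjugates.
For a complex entry $\gamma$, the moment $\bE\{\gamma^r(\gamma^*)^s\}$ is $r!$ if $r=s$ and zero otherwise.
For a real entry it is $(2r-1)!!\geq r!$ if $r=s$ and nonnegative otherwise.

In both cases, Markov's inequality gives $\Pr(\|\mW\|^2>b+\delta)\leq d[\{b+o(1)\}/(b+\delta)]^q$ for each $\delta>0$.
This is summable in $n$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Find the diagonal of the noise resolvent} \label{sct:diag}

We need the usual concentration of bilinear forms, and include its proof.

\begin{lemma} \label{lem:forms}
Let $\xi,\zeta$ be random vectors of length $O(n)$ whose entry pairs $(\xi_j,\zeta_j)$ are independent and centered, with bounded twelfth moments.
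Let $\mT$ be independent of $(\xi,\zeta)$, with $\|\mT\|$ bounded by a constant. Then
\begin{equation*}
\frac1d\Big\{\xi^\CT\mT\zeta-\sum_jT_{jj}\,\bE(\xi_j^*\zeta_j)\Big\}\asto0,
\end{equation*}
uniformly over any $O(n)$ such triples with common bounds.
\end{lemma}

\begin{proof}
Condition on $\mT$.
The expression in braces is the sum over $j$ of three sequences of martingale differences:
\begin{equation*}
T_{jj}\{\xi_j^*\zeta_j-\bE(\xi_j^*\zeta_j)\},\qquad \xi_j^*\sum_{s<j}T_{js}\zeta_s,\qquad \zeta_j\sum_{s<j}T_{sj}\xi_s^*.
\end{equation*}
Burkholder's inequality, applied to the outer and then the inner sums, bounds its $\|\cdot\|_{(6)}$ norm by $O(\|\mT\|_F)=O(\sqrt n)$.
After division by $d$ the sixth moment is $O(n^{-3})$, so a union bound and Borel--Cantelli apply.
\end{proof}

For $\lambda>\|\mW\|^2$, define the positive definite matrices
\begin{equation*}
\mR(\lambda)=(\lambda\mI-\mW\mW^\CT)^{-1},\qquad
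\mQ(\lambda)=\mI+\mW^\CT\mR(\lambda)\mW=(\mI-\mW^\CT\mW/\lambda)^{-1}.
\end{equation*}
Let $w_j$ be the $j$th column of $\mW$, let $\mW_j$ be $\mW$ without that column, and let $\mR_j=(\lambda\mI-\mW_j\mW_j^\CT)^{-1}$.
For fixed $\lambda>b$, Lemma~\ref{lem:norm} shows that eventually $\|\mW_j\|^2\leq\|\mW\|^2\leq(b+\lambda)/2$, and then $\mR$, $\mR_j$ and $\mQ$ have norms bounded by a constant.
To apply Lemma~\ref{lem:forms} to $\mR_j$ or $\mQ$, we replace that matrix by zero when $\|\mW_j\|^2$ or $\|\mW\|^2$, respectively, exceeds $(b+\lambda)/2$.
This preserves independence and eventually changes nothing.

\begin{lemma} \label{lem:diag}
Almost surely, the $k$th largest eigenvalue of $\mW\mW^\CT$ tends to $b$, and for every rational $\lambda=F(x)>b$,
\begin{equation} \label{eq:diag}
\max_j\left|Q_{jj}(\lambda)-\frac{x}{x-\eta_j^2}\right|\to0.
\end{equation}
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, $1/Q_{jj}=1-w_j^\CT\mR_jw_j$, and $\mR-\mR_j$ has rank at most one, so its trace is bounded.
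Since $w_j$ is independent of $\mR_j$, Lemma~\ref{lem:forms} shows that almost surely, for all rational $\lambda>b$,
\begin{equation} \label{eq:loo}
1/Q_{jj}=1-\eta_j^2\,d^{-1}\tr\mR+o(1)\qquad\text{uniformly in }j.
\end{equation}
Fix an outcome for which this and Lemma~\ref{lem:norm} hold.
Every subsequence has a further subsequence along which the empirical eigenvalue distribution of $\mW\mW^\CT$ converges to a probability measure $\mu$ on $[0,b]$.
It suffices to prove both claims along the latter.
There $d^{-1}\tr\mR\to1/\psi(\lambda)$, where
\begin{equation*}
\psi(\lambda)=\left\{\int\frac{\mathrm{d}\mu(t)}{\lambda-t}\right\}^{-1}
\end{equation*}
is smooth on $(b,\infty)$ with $\psi'>0$.

Because the $Q_{jj}$ are positive and bounded,~\eqref{eq:loo} gives $\psi>\smax^2$ and $Q_{jj}=\psi/(\psi-\eta_j^2)+o(1)$ uniformly in $j$.
Dividing the identity $\tr(\mQ-\mI)=\tr(\lambda\mR-\mI)$ by $d$ and taking limits now gives
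\begin{equation*}
c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^2}{\psi-\sigma_\ell^2}=\frac\lambda\psi-1,
\qquad\text{that is,}\qquad F\{\psi(\lambda)\}=\lambda.
\end{equation*}
This extends from rational to all $\lambda>b$, since $\psi$ is increasing and continuous.
Differentiating gives $A(\psi)\psi'=1$.
Hence $A(\psi)>0$, so $\psi>\alpha$ and $\psi(\lambda)=x$, which proves~\eqref{eq:diag}.

Moreover, $\psi'(\lambda)=1/A(x)\to\infty$ as $\lambda\downarrow b$.
If $b$ were outside the support of $\mu$, then $\psi$ would be smooth near $b$.
So $b$ is in the support, and the number of eigenvalues in any neighborhood of $b$ tends to infinity.
With Lemma~\ref{lem:norm}, this proves the first claim.
\end{proof}

\subsection{Count eigenvalues with a Schur complement} \label{sct:count}

Consider the $k\times k$ matrices
\begin{equation*}
\mK(\lambda)=\lambda\mI-\mS\mQ(\lambda)\mS^\CT,\qquad
\mJ(\lambda)=\mZ^\CT\mQ(\lambda)\mS^\CT/\sqrt d.
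\end{equation*}
The $j$th column $s_j=\Tht z_j+\eta_j\mU^\CT\varepsilon_j$ of $\sqrt d\,\mS$ satisfies $\bE(s_js_j^\CT)=\Tht^2+\eta_j^2\mI$ and $\bE(z_js_j^\CT)=\Tht$.
The pairs $(z_j,s_j)$ are independent of each other and of $\mQ$.
So Lemma~\ref{lem:forms}, applied entrywise, and~\eqref{eq:diag} give, almost surely for all rational $\lambda>b$,
\begin{align}
\mK(\lambda)&\to F(x)\mI-c\sum_{\ell=1}^L\frac{p_\ell\,x}{x-\sigma_\ell^2}(\Tht^2+\sigma_\ell^2\mI)
=x\diag\{B_1(x),\dots,B_k(x)\}, \label{eq:K}\\
\mJ(\lambda)&\to c\sum_{\ell=1}^L\frac{p_\ell\,x}{x-\sigma_\ell^2}\,\Tht. \label{eq:J}
\end{align}
Lemma~\ref{lem:forms} with $\mT=\mI$ also shows that, almost surely, $\mZ^\CT\mZ/n\to\mI$ and $\|\mS\|$ stays bounded.
Fix an outcome for which all the almost sure statements so far hold. The rest of the proof is deterministic.

On each compact subinterval of $(b,\infty)$, the functions $\mK$ and $\mJ$ and their first two derivatives are eventually bounded uniformly in $n$.
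By the Arzel\`a--Ascoli theorem,~\eqref{eq:K} and~\eqref{eq:J} therefore hold locally uniformly on $(b,\infty)$, and so does the derivative of~\eqref{eq:K}, which by~\eqref{eq:link} reads
\begin{equation} \label{eq:Kp}
\mK'(\lambda)\to\frac1{A(x)}\diag\{B_j(x)+xB_j'(x)\}_{j=1}^k.
\end{equation}

The matrix $\mK(\lambda)$ is the Schur complement of the positive definite block $\lambda\mI-\mW\mW^\CT$ in $\lambda\mI-\mM$.
Hence the number of eigenvalues of $\mM$ above $\lambda$ equals the number of negative eigenvalues of $\mK(\lambda)$.
If $x>\alpha$ differs from $\beta_1,\dots,\beta_k$, then by~\eqref{eq:K} this number is eventually $\#\{j:\beta_j>x\}$.
So eventually $\lambda_i>F(x)$ if $x<\beta_i$, and $\lambda_i\leq F(x)$ if $x>\beta_i$.
Also $\liminf\lambda_i\geq b$ for $i\leq k$, by Cauchy interlacing and Lemma~\ref{lem:diag}.
Together these give $\lambda_i\to F\{\max(\alpha,\beta_i)\}$, which is~\eqref{eq:amp}.

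\subsection{Solve for the components and scores} \label{sct:vectors}

Suppose that $A(\beta_i)>0$, i.e., $\beta_i>\alpha$, so that $\lambda_i\to F(\beta_i)>b$.
Write
\begin{equation*}
a=\mU^\CT\uh_i,\qquad a_\perp=\mU_\perp^\CT\uh_i,\qquad v=\zh^{(i)}/\sqrt n.
\end{equation*}
These satisfy the singular vector equations
\begin{equation} \label{eq:svd}
\mS v=\sqrt{\lambda_i}\,a,\qquad \mW v=\sqrt{\lambda_i}\,a_\perp,\qquad \mS^\CT a+\mW^\CT a_\perp=\sqrt{\lambda_i}\,v.
\end{equation}
The last two give $a_\perp=\mR(\lambda_i)\mW\mS^\CT a$ and then $\sqrt{\lambda_i}\,v=\mQ(\lambda_i)\mS^\CT a$.
Using the first equation and the identity $\mK'=\mI+\mS\mW^\CT\mR^2\mW\mS^\CT$, we obtain
\begin{equation} \label{eq:three}
\mK(\lambda_i)a=0,\qquad
a^\CT\mK'(\lambda_i)a=\|a\|^2+\|a_\perp\|^2=1,\qquad
\frac{\mZ^\CT v}{\sqrt n}=\sqrt{\frac{d}{n\lambda_i}}\;\mJ(\lambda_i)a.
\end{equation}
We take limits in these three identities in turn, using $c\sum_\ell p_\ell/(\beta_i-\sigma_\ell^2)=1/\theta_i^2$.

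By~\eqref{eq:K}, $\mK(\lambda_i)\to\beta_i(\mI-\Tht^2/\theta_i^2)$, so the first identity forces $a_j\to0$ whenever $\theta_j\neq\theta_i$.
For the other indices $B_j=B_i$, which vanishes at $\beta_i$.
The second identity and~\eqref{eq:Kp} therefore give
\begin{equation*}
\|a\|^2\to r=\frac{A(\beta_i)}{\beta_iB_i'(\beta_i)},
\end{equation*}
which proves~\eqref{eq:left}.
Finally, $\mJ(\lambda_i)\to\beta_i\Tht/\theta_i^2$ and $F(\beta_i)=\beta_i(1-c+\beta_i/\theta_i^2)$, so the third identity becomes
\begin{equation*}
\frac{\mZ^\CT v}{\sqrt n}=\kappa a+o(1),\qquad
\kappa=\frac{\beta_i}{\theta_i\sqrt{cF(\beta_i)}}=\sqrt{\frac{\beta_i}{c\{\beta_i+(1-c)\theta_i^2\}}}.
\end{equation*}
Since $\mZ^\CT\mZ/n\to\mI$, the two quantities in~\eqref{eq:right} tend to $\kappa^2r$ and $0$, and the sum in~\eqref{eq:mix} tends to $\kappa r$.
These are the stated limits. \qed

\begin{remark}[Real noise with a complex subspace]
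The proof also covers $\mathcal N(0,1)$ noise when $\mU$ is complex.
Append at most $k$ columns of amplitude zero to $\mU$ so that its span is closed under conjugation, treating separately the values of $n$ that need each number of columns.
Then $\mU_\perp$ can be chosen real, and $\mG$ is again standard Gaussian and independent of $(\mS,\mZ)$.
The new indices have $B_j\equiv1$, so they add no negative eigenvalue to~\eqref{eq:K} and satisfy $a_j\to0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:phase}} \label{sct:phase}

Now $\beta_i\leq\alpha$, so $\lambda_i\to b$.
Define $a$ and $v$ as in Section~\ref{sct:vectors}, and take a rational $\lambda=F(x)>b$ with $x\notin\{\beta_1,\dots,\beta_k\}$.
Eventually $\mK(\lambda)$ is invertible, and its inverse is the upper left block of $(\lambda\mI-\mM)^{-1}$.
Differentiating shows that $\mK^{-1}\mK'\mK^{-1}$ is the upper left block of $(\lambda\mI-\mM)^{-2}$.
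By the spectral theorem, the trace of this block is at least $\|a\|^2/(\lambda-\lambda_i)^2$.
Thus~\eqref{eq:K} and~\eqref{eq:Kp} give
\begin{equation*}
\limsup\|a\|^2\leq\frac{\{F(x)-b\}^2}{A(x)}\sum_{j=1}^k\frac{B_j(x)+xB_j'(x)}{x^2B_j(x)^2}.
\end{equation*}
Let $x\downarrow\alpha$.
We have $F(x)-b\leq(x-\alpha)A(x)$, and $(x-\alpha)/B_j(x)$ stays bounded, even if $B_j(\alpha)=0$, because $B_j'(\alpha)>0$.
The right side is therefore $O\{A(x)\}$, which tends to zero. Hence $a\to0$.

For the scores,~\eqref{eq:svd} gives $(\lambda\mI-\mW^\CT\mW)v=(\lambda-\lambda_i)v+\sqrt{\lambda_i}\,\mS^\CT a$.
Hence $v=(1-b/\lambda)\mQ(\lambda)v+o(1)$ in norm.
For a column $z$ of $\mZ$, the Cauchy--Schwarz inequality gives $|z^\CT\mQ v|^2\leq\|\mQ\|\,z^\CT\mQ z$.
By Lemmas~\ref{lem:norm}--\ref{lem:diag}, almost surely $\limsup\|\mQ\|\leq(1-b/\lambda)^{-1}$ and $z^\CT\mQ z/n\to\sum_\ell p_\ell\,x/(x-\sigma_\ell^2)$, so
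\begin{equation*}
\limsup\frac{|z^\CT v|^2}{n}\leq\left(1-\frac b\lambda\right)\frac{\alpha}{\alpha-\smax^2}.
\end{equation*}
Letting $\lambda\downarrow b$ and recalling that $\mZ^\CT\mZ/n\to\mI$ completes the proof. \qed

\section{Discussion and extensions} \label{sct:discussion}

The proof gives each function in Theorem~\ref{thm:main} a direct meaning.
The estimate~\eqref{eq:cs} is valid with any $x>\smax^2$ in place of $\alpha$, and then it bounds the limiting squared norm of the noise rows by $F(x)$.
The equation $A(\alpha)=0$ selects the best of these bounds.
The functions $xB_i(x)$ are what remains of $\lambda\mI-\mM$ once the noise rows are eliminated.
The subspace recovery $A(\beta_i)/\{\beta_iB_i'(\beta_i)\}$ is the reciprocal of the slope, with respect to $\lambda$, at which the $i$th of them crosses zero.

The coefficients entered only through Lemma~\ref{lem:forms}, so a finite twelfth moment can replace the log-Sobolev assumption in both theorems.
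Invariance of the noise was used twice, for the independence of $\mS$ and $\mW$ and in Lemma~\ref{lem:norm}.
Remarks~1 and~3 of~\cite{hong2018} describe variants of the model with a random subspace and more general noise.
Those variants lie outside the hypotheses of the theorem and are not treated here.
It would be interesting to find an equally short argument for them.

\end{document}
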